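# A Short Proof of the Finite-Sample Bound for Relative Entropy Model Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative Entropy Model Policy Search (REMPS) learns a policy together with an environment configuration by reweighting sampled transitions and fitting a model to them. Metelli, Ghelfi and Restelli (2019) bounded the performance that is lost when one step of REMPS is run on finitely many samples. In this paper, we prove their theorem from two short statements: a deterministic inequality, obtained from weak duality, and a deviation inequality for unbounded functions, obtained from a single symmetrization. Both are proved in full from textbook facts. The constants are explicit, three of the four original pseudo-dimension conditions are not used, and the endpoint of the range of exponents is included.

## 1. Introduction

In Reinforcement Learning, an agent usually has to accept its environment as given. A *Configurable Markov Decision Process* (Conf-MDP, Metelli et al., 2018) also allows the transition model to be chosen. For continuous Conf-MDPs, Metelli et al. (2019) proposed *Relative Entropy Model Policy Search* (REMPS), a descendant of REPS (Peters et al., 2010). A step of REMPS tilts the current stationary distribution towards high rewards (*optimization*) and then fits a representable distribution to the result (*projection*). Their main theorem (Theorem 4.1) bounds the performance lost in one sampled step by an approximation error plus an estimation error, under a moment condition of order $\beta\in(1,2)$.

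The original proof, which is the only one we know of, passes through ten intermediate statements. Its length has two sources. First, the optimization phase is treated as empirical risk minimization under a constraint that is itself estimated. This calls for a sensitivity analysis in the constraint and for uniform control of a self-normalized estimator of the KL-divergence. Second, the losses are unbounded. For these the proof imports the bounds of Cortes et al. (2013), which rest in turn on binomial estimates of Greenberg & Mohri (2014).

In this paper, we shorten both parts. For the first, we evaluate the *exact* dual function at the *empirical* dual minimizer. Weak duality then bounds the optimization error by the deviations of two sample means, and no divergence has to be estimated. For the second, we integrate an elementary estimate for sets over the level sets of a function. The estimate carries an offset, which we let grow with the level so that its integral is the $\beta$-th moment.

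Several ingredients come from earlier work. The separation of the two phases, and the treatment of the projection through Pinsker's inequality, are those of Metelli et al. (2019). The duality inequality is the Gibbs variational principle. Integration over level sets is used by Cortes et al. (2013) for unbounded losses and, one threshold at a time as here, by Baraud (2016) for bounded classes. Our estimate at a fixed level is an offset Rademacher bound (Liang et al., 2015; Zhivotovskiy & Hanneke, 2018). Portier (2026) uses symmetrization by Jensen's inequality to remove the binomial estimates from relative deviation bounds for sets and bounded functions. Pacchiano et al. (2021) study REPS through its dual, but address a different question, the convergence of gradient methods. Our contribution is the reduction of the optimization error to two sample means, together with the level-dependent offset that handles unbounded functions.

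Sections 2 and 3 fix the notation and recall the algorithm. Section 4 states the two inequalities and the theorem, and Section 5 compares the two proofs. Complete proofs are in Appendix A.

## 2. Preliminaries

Consider a Conf-MDP with state space $\mathcal S$, action space $\mathcal A$, policy space $\Pi$ and configuration space $\mathcal P$. The reward $r$ is a function on $\mathcal X=\mathcal S\times\mathcal A\times\mathcal S$, and the performance of a distribution $d$ on $\mathcal X$ is $J_d=\mathbb E_d[r]$. Each pair $(\pi,p)\in\Pi\times\mathcal P$ induces a stationary distribution $d_{\pi,p}$ on $\mathcal X$. We write $\mathcal D_{\Pi,\mathcal P}$ for the set of these distributions and identify them with their densities with respect to a common reference measure.

Let $P=d_{\pi,p}$ be the distribution induced by the current pair. Let $X_1,\dots,X_N$ be i.i.d. samples from $P$, with empirical measure $P_N$. We write $Pf$ and $P_Nf$ for the integrals of a function $f$, identify sets with their indicators, and put

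$$\Delta(f)=|Pf-P_Nf|.$$

The *pseudo-dimension* of a class $\mathcal F$ of real-valued functions is the VC dimension of the sets $\{(x,t):f(x)>t\}$, $f\in\mathcal F$. If it is at most $v$, then restricting to a single value of $t$ shows that

$$\text{for each } t\in\mathbb R,\text{ the family }\big\{\{f>t\}:f\in\mathcal F\big\}\text{ has VC dimension at most } v. \tag{1}$$

As is customary, suprema over function classes are assumed to be measurable, here jointly in the sample and the threshold.

Besides the inequalities of Jensen and Markov and the nonnegativity of the KL-divergence, we use two textbook facts (see, e.g., Mohri et al., 2018).

- *Sauer's lemma.* A family of VC dimension at most $v$ cuts out at most $(en/v)^v$ subsets of any $n$ points, for $n\ge v\ge1$.
- *Pinsker's inequality.* If $0\le f\le1$, then $|\mathbb E_d f-\mathbb E_q f|\le\sqrt{D_{\rm KL}(d\|q)/2}$.

## 3. Relative Entropy Model Policy Search

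In this section, we recall one step of the algorithm of Metelli et al. (2019).

### 3.1. Optimization

Given a threshold $\kappa>0$, the exact step returns a solution $d'$ of

$$\max_d\ J_d\qquad\text{s.t.}\quad D_{\rm KL}(d\|P)\le\kappa .$$

The sampled step searches among the tilted distributions $d_\eta=w_\eta P$, $\eta\in[0,\infty)$, where

$$w_\eta=\frac{e^{r/\eta}}{Pe^{r/\eta}}\quad(\eta>0),\qquad w_0=\frac{\mathbf 1\{r\ge r^*\}}{P(r\ge r^*)} .$$

Here $r^*$ is the essential supremum of $r$ under $P$, and $w_0$ is the almost sure limit of $w_\eta$ as $\eta\downarrow0$. Appendix A.1 checks that $w_0$ is well defined under the assumptions below. The algorithm computes a minimizer $\widetilde\eta\in[0,\infty)$ of the empirical dual function

$$\widetilde g(\eta)=\eta\kappa+\eta\log P_Ne^{r/\eta},$$

extended to $\eta=0$ by continuity. From now on, we write $w=w_{\widetilde\eta}$ and $\widetilde d=wP$.

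### 3.2. Projection

The algorithm returns a policy and a configuration whose stationary distribution $\widetilde q$ maximizes $\sum_i u_i\log q(X_i)$ over $q\in\mathcal D_{\Pi,\mathcal P}$. The weights $u_i\propto e^{r(X_i)/\widetilde\eta}$ sum to one. If $\widetilde\eta=0$, they are uniform on the samples of largest reward. In the original notation, this is the projection $\widetilde{\rm PROJ}_d$, and $\widetilde q=d_{\widetilde\pi'',\widetilde p''}$.

We discard the null event that some sample has reward above $r^*$. Then $u_i\propto w(X_i)$ whenever $P_Nw>0$, and in that case

$$P_N(w\log\widetilde q)\ge P_N(w\log q)\qquad\text{for all }q\in\mathcal D_{\Pi,\mathcal P}. \tag{2}$$

## 4. Theoretical Analysis

In this section, we bound the performance loss by the deviations of four sample means (Section 4.1), control such deviations uniformly (Section 4.2), and combine the two results (Section 4.3). We make the following assumptions.

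**Assumption 4.1.** *(Bounded reward) $|r|\le r_{\max}$ for some $r_{\max}\in(0,\infty)$.*

**Assumption 4.2.** *(Finite pseudo-dimension) The class of real-valued functions $\mathcal L=\{w_\eta\log q:\eta\ge0,\ q\in\mathcal D_{\Pi,\mathcal P}\}$ has pseudo-dimension at most $v$, a positive integer.*

**Assumption 4.3.** *(Finite $\beta$-moments) For some $\beta\in(1,2)$, the moments $Pw_\eta^\beta$ and $P|w_\eta\log q|^\beta$ are bounded over $\eta$ and $q\in\mathcal D_{\Pi,\mathcal P}$.*

The first and third are Assumptions 4.1 and 4.4 of Metelli et al. (2019). The second is one of the four conditions in their Assumption 4.3. We write $h=(r+r_{\max})/(2r_{\max})$ for the reward rescaled to $[0,1]$.

### 4.1. Performance Bounds

The first result is deterministic.

**Proposition 4.1.** *Under Assumptions 4.1 and 4.3, for every $q\in\mathcal D_{\Pi,\mathcal P}$,*

$$
\begin{aligned}
J_{d'}-J_{\widetilde q}\le{}& r_{\max}\sqrt{2\big[D_{\rm KL}(\widetilde d\|q)+\Delta(w\log q)+\Delta(w\log\widetilde q)\big]}\\
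&+2r_{\max}\Big[\Big(1+\frac1\kappa\Big)\Delta(w)+\Delta(wh)\Big].
\end{aligned}
$$

### 4.2. Uniform Deviations

The four functions in Proposition 4.1 depend on the sample, so we need a bound that holds over a whole class.

**Lemma 4.1.** *Let $\mathcal F$ satisfy (1) with $1\le v\le2N$, and put $G=(2eN/v)^v$. Let $\beta\in(1,2)$, and suppose that $P|f|^\beta<\infty$ for each $f\in\mathcal F$. Then, for any $T,\ell>0$, with probability at least $1-2Ge^{-\ell}$, all $f\in\mathcal F$ satisfy*

$$\Delta(f)\le\frac{(P+P_N)|f|^\beta}{\beta\,T^{\beta-1}}+\frac{T\ell}{(2-\beta)N}.$$

### 4.3. Finite-sample Analysis

For $\delta\in(0,1)$, define

$$L=v\log\frac{2eN}{v}+\log\frac8\delta,\qquad \rho=\Big(\frac LN\Big)^{1-1/\beta},\qquad K(f)=\frac1{2-\beta}+(P+P_N)|f|^\beta .$$

The original theorem is expressed through the approximation error

$$\mathcal E=\sup_{\eta\ge0}\ \inf_{q\in\mathcal D_{\Pi,\mathcal P}}\sqrt{D_{\rm KL}(d_\eta\|q)}$$

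and the quantity $\epsilon=2^{\frac{\alpha+2}{2\alpha}}\,\tau\,\Gamma(\alpha,\tau)$, where $\tau=\sqrt L/N^{1-1/\alpha}$ and

$$\Gamma(\alpha,\tau)=\frac{\alpha-1}{\alpha}+\frac1\alpha\Big(\frac{\alpha}{\alpha-1}\Big)^{\alpha-1}\Big(1+\Big(\frac{\alpha-1}{\alpha}\Big)^{\alpha-1}\log\frac1\tau\Big)^{\frac{\alpha-1}{\alpha}}.$$

Statements involving $\epsilon$ presuppose that the base of the last power is nonnegative. We take $v\le2N$, the usual range for the term $v\log(2eN/v)$ (see Remark A.1).

**Theorem 4.1.** *(Finite-Sample Bound) Under Assumptions 4.1–4.3, for any $\delta\in(0,1)$, with probability at least $1-\delta$, all $q\in\mathcal D_{\Pi,\mathcal P}$ satisfy*

$$
\begin{aligned}
J_{d'}-J_{\widetilde q}\le{}& r_{\max}\sqrt{2D_{\rm KL}(\widetilde d\|q)+2\big[K(w\log q)+K(w\log\widetilde q)\big]\rho}\\
&+r_{\max}\Big(4+\frac2\kappa\Big)K(w)\,\rho .
\end{aligned}\tag{3}
$$

*On the same event, for every $\alpha\in(1,\beta]$,*

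$$J_{d'}-J_{\widetilde q}\le\underbrace{\sqrt2\,r_{\max}\,\mathcal E}_{\text{approximation error}}+\underbrace{r_{\max}\,\chi\sqrt\epsilon+r_{\max}\,\zeta\,\epsilon}_{\text{estimation error}}, \tag{4}$$

*where, for any $\overline q\in\mathcal D_{\Pi,\mathcal P}$ with $D_{\rm KL}(\widetilde d\|\overline q)\le\mathcal E^2+1/N$,*

$$\chi=\sqrt{\frac{2\big[1+K(w\log\overline q)+K(w\log\widetilde q)\big]}{\alpha-1}},\qquad \zeta=\frac{(4+2/\kappa)\,K(w)}{\alpha-1}.$$

*Both constants are finite and do not depend on $\delta$, and $\zeta$ is bounded uniformly in $N$ and in the sample.*

*Proof Sketch.* The functions $w_\eta$ and $w_\eta h$ are nondecreasing in $r$, so they satisfy (1) automatically. We apply Lemma 4.1 to them and to $\mathcal L$, with $\ell=L$ and $T=(N/L)^{1/\beta}$. This gives $\Delta(f)\le K(f)\rho$, which we insert in Proposition 4.1. Inequality (4) follows because $\rho\le\epsilon/(\alpha-1)$. The details are in Appendix A.4. □

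Inequality (4) contains Theorem 4.1 of Metelli et al. (2019). Their statement has confidence $1-4\delta$, requires $\alpha<\beta$, and allows $\zeta=\mathcal O(\log N)$ and a further term $r_{\max}\xi\epsilon^2$. Here $\zeta=\mathcal O(1)$ and $\xi=0$. In both proofs, $\chi$ depends on the sample through empirical $\beta$-moments of weighted log-densities (see Remark A.2).

## 5. Discussion and Conclusions

We have derived the finite-sample bound for REMPS from one proposition and one lemma. Table 1 shows what they replace. The main saving is that the empirical dual minimizer already certifies an upper bound on $J_{d'}$. As a result, the exact and empirical feasible sets never have to be compared, and the only property of $d'$ that we use is its feasibility.

*Table 1.* The two proofs. Numbers in the middle column refer to Metelli et al. (2019).

| Task | Original proof | This proof |
|---|---|---|
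| Optimization under an estimated constraint | Proposition 4.2, Lemmas A.1–A.3 | Weak duality, (5)–(7) |
| Estimating the KL-divergence | Lemmas A.8–A.10 | Not needed |
| Projection | Lemma A.4 | Same idea, (8) |
| Unbounded losses | Imported Theorem A.4, Lemma A.7 | Lemma 4.1, proved directly |

Like the original, our result concerns a single step with i.i.d. samples. It does not address how errors accumulate over iterations, or the effect of a learned transition model.

## A. Proofs and Derivations

### A.1. The Weights of Section 3.1

We check that $m=P(r=r^*)$ is positive under Assumption 4.3. If $r(x)<c<r^*$, then

$$w_\eta(x)\le \frac{e^{(r(x)-c)/\eta}}{P(r>c)}\longrightarrow0\qquad\text{as }\eta\downarrow0 .$$

So $m=0$ would give $w_\eta\to0$ almost surely. The weights are bounded in $L^\beta(P)$, hence uniformly integrable, so this would contradict $Pw_\eta=1$. Thus $w_0$ is well defined. Since $Pe^{r/\eta}\ge me^{r^*/\eta}$, we also have $w_\eta\le1/m$ on $\{r\le r^*\}$ for all $\eta\ge0$.

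### A.2. Proofs of Section 4.1

*Proof of Proposition 4.1.* Replacing $r$ by $h$ divides $\widetilde\eta$ and all performance differences by $2r_{\max}$, and leaves $d'$, $w$ and $\widetilde q$ unchanged. We therefore work with $r=h\in[0,1]$ and multiply by $2r_{\max}$ at the end. Put $z=P_Nw$, so that $\Delta(w)=|1-z|$. If $z=0$, then $\Delta(w)=1$ and the claim is trivial. Assume $z>0$.

**Optimization.** Suppose first that $\eta=\widetilde\eta$ is positive. The stationarity condition $\eta\,\widetilde g'(\eta)=0$ reads

$$\eta\kappa+\eta\log P_Ne^{r/\eta}=\frac{P_N(wr)}{z}. \tag{5}$$

The logarithm is nonnegative and the right side is at most $1$, so $\eta\le1/\kappa$. Next, since $d'$ is feasible,

$$0\le D_{\rm KL}(d'\|\widetilde d)=D_{\rm KL}(d'\|P)-\mathbb E_{d'}\log w\le\kappa-\frac{J_{d'}}{\eta}+\log Pe^{r/\eta}.$$

Together with (5) and $z=P_Ne^{r/\eta}/Pe^{r/\eta}$, this gives

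$$J_{d'}\le\eta\kappa+\eta\log Pe^{r/\eta}=\frac{P_N(wr)}{z}-\eta\log z. \tag{6}$$

Multiplying by $z$ and using $-z\log z\le1-z$, we get $zJ_{d'}\le P_N(wr)+\eta(1-z)$. As $J_{\widetilde d}=P(wr)$, it follows that

$$J_{d'}-J_{\widetilde d}\le(J_{d'}+\eta)(1-z)+(P_N-P)(wr)\le\Big(1+\frac1\kappa\Big)\Delta(w)+\Delta(wr). \tag{7}$$

If $\widetilde\eta=0$, then $J_{\widetilde d}=r^*\ge J_{d'}$ because $d'\ll P$, so the final bound in (7) holds as well.

**Projection.** By (2),

$$
\begin{aligned}
D_{\rm KL}(\widetilde d\|\widetilde q)&=D_{\rm KL}(\widetilde d\|q)+P(w\log q)-P(w\log\widetilde q)\\
&\le D_{\rm KL}(\widetilde d\|q)+\Delta(w\log q)+\Delta(w\log\widetilde q).
\end{aligned}\tag{8}
$$

Pinsker's inequality gives $J_{\widetilde d}-J_{\widetilde q}\le\sqrt{D_{\rm KL}(\widetilde d\|\widetilde q)/2}$. Insert (8), add (7), and multiply by $2r_{\max}$. □

### A.3. Proofs of Section 4.2

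*Proof of Lemma 4.1.* Let $B_{f,t}=\{f>t\}$ for $t>0$ and $B_{f,t}=\{f\le t\}$ for $t<0$. Define

$$\lambda_t=\Big(\frac{|t|}{T}\Big)^{\beta-1},\qquad W_t=\sup_{f\in\mathcal F}\big[\Delta(B_{f,t})-\lambda_t\,(P+P_N)B_{f,t}\big].$$

Pointwise on $\mathcal X$, we have

$$\int_{\mathbb R}\operatorname{sgn}(t)\,\mathbf 1_{B_{f,t}}\,\mathrm dt=f,\qquad\int_{\mathbb R}\lambda_t\,\mathbf 1_{B_{f,t}}\,\mathrm dt=\frac{|f|^\beta}{\beta\,T^{\beta-1}}.$$

For $|t|\ge T$ we have $\lambda_t\ge1$, and hence $W_t\le0$. By Fubini's theorem, every $f\in\mathcal F$ therefore satisfies

$$\Delta(f)\le\int_{\mathbb R}\Delta(B_{f,t})\,\mathrm dt\le\frac{(P+P_N)|f|^\beta}{\beta\,T^{\beta-1}}+\int_{-T}^{T}W_t\,\mathrm dt. \tag{9}$$

It remains to bound the last integral, which does not depend on $f$.

**One level.** Fix $t\ne0$ and write $\lambda=\lambda_t$. Let $X_1',\dots,X_N'$ be an independent copy of the sample, with empirical measure $P_N'$, and put

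$$b_i(f)=\mathbf 1_{B_{f,t}}(X_i')-\mathbf 1_{B_{f,t}}(X_i).$$

For fixed $P_N$, the expression $e^{2N\lambda W_t}$ is convex in $P$, and $P=\mathbb EP_N'$. By Jensen's inequality, replacing $P$ with $P_N'$ can only increase its expectation. Since $\sum_ib_i(f)^2\le N(P_N'+P_N)B_{f,t}$, we obtain

$$\mathbb E\,e^{2N\lambda W_t}\le\mathbb E\sup_{f\in\mathcal F}\exp\Big(2\lambda\Big|\sum_ib_i(f)\Big|-2\lambda^2\sum_ib_i(f)^2\Big).$$

Exchanging $X_i$ with $X_i'$ preserves the joint law and changes the sign of $b_i(f)$ for all $f$. We may thus replace $b_i(f)$ by $\sigma_ib_i(f)$, where the $\sigma_i$ are independent uniform signs.

Now condition on the $2N$ points. By (1) and Sauer's lemma, the vector $b(f)$ takes at most $G$ values. For each such value $b$,

$$\mathbb E_\sigma\exp\Big(2\lambda\Big|\sum_i\sigma_ib_i\Big|\Big)\le2\prod_i\cosh(2\lambda b_i)\le2\exp\Big(2\lambda^2\sum_ib_i^2\Big).$$

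Bounding the supremum by the sum over these values gives

$$\mathbb E\,e^{2N\lambda_tW_t}\le2G. \tag{10}$$

**Averaging over levels.** Since $\beta<2$,

$$c=\int_{-T}^T\frac{\mathrm dt}{2N\lambda_t}=\frac{T}{(2-\beta)N}$$

is finite, and $\nu(\mathrm dt)=\mathrm dt/(2N\lambda_tc)$ is a probability measure on $[-T,T]$. By Jensen's inequality and (10),

$$\mathbb E\exp\Big(\frac1c\int_{-T}^TW_t\,\mathrm dt\Big)=\mathbb E\exp\Big(\int2N\lambda_tW_t\,\nu(\mathrm dt)\Big)\le\int\mathbb E\,e^{2N\lambda_tW_t}\,\nu(\mathrm dt)\le2G.$$

By Markov's inequality, $\int_{-T}^TW_t\,\mathrm dt\le c\ell$ with probability at least $1-2Ge^{-\ell}$. Insert this in (9). □

### A.4. Proofs of Section 4.3

*Proof of Theorem 4.1.* Every member of $\mathcal W=\{w_\eta,\,w_\eta h:\eta\ge0\}$ is a nondecreasing function of $r$. Hence the sets $\{f>t\}$, $f\in\mathcal W$, are nested and cannot shatter two points, so $\mathcal W$ satisfies (1). The class $\mathcal L$ satisfies (1) by Assumption 4.2.

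Apply Lemma 4.1 to both classes with $\ell=L$ and $T=(N/L)^{1/\beta}$. The total failure probability is at most $4Ge^{-L}=\delta/2$, and $T^{1-\beta}=TL/N=\rho$. So, with probability at least $1-\delta$,

$$\Delta(f)\le K(f)\,\rho\qquad\text{for all }f\in\mathcal W\cup\mathcal L .$$

Since $K(wh)\le K(w)$, Proposition 4.1 gives (3).

For (4), note that $L\ge1$ and $1-1/\alpha\le1-1/\beta<1/2$, which give $1/N\le\rho\le\tau$. Also $\Gamma(\alpha,\tau)\ge(\alpha-1)/\alpha$ and $2^{\frac{\alpha+2}{2\alpha}}\ge2\ge\alpha$, which give $\tau\le\epsilon/(\alpha-1)$. A distribution $\overline q$ as in the statement exists by the definition of $\mathcal E$. Taking $q=\overline q$ in (3) and using $\sqrt{a+b}\le\sqrt a+\sqrt b$ yields (4).

The constants do not involve $\delta$ and are finite by Assumption 4.3. Finally, $K(w)\le1/(2-\beta)+2m^{-\beta}$ by Appendix A.1, which bounds $\zeta$ uniformly. □

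The proof is now complete. The following remarks only concern the comparison with the original statement.

**Remark A.1** (Very small samples). The original leaves the condition $v\le2N$ implicit. If $2N<v\le2eN$, then $L\ge1$ and $\epsilon\ge(\alpha-1)/\sqrt v$. In this case, (4) with $\chi=2v^{1/4}/\sqrt{\alpha-1}$ follows from the trivial bound $J_{d'}-J_{\widetilde q}\le2r_{\max}$. For $v>2eN$, the term $v\log(2eN/v)$ is negative and no longer has a meaning as a complexity term.

**Remark A.2** (Norms in place of moments). The original statement does not specify its constants, but its proof expresses $\chi$ through $\beta$-norms of the weighted log-densities. That form costs one more union bound: Theorem 4.1 also holds with $K(f)$ replaced by $5M(f)/(2-\beta)$, where

$$M(f)=\max\big\{1,\big((P+P_N)|f|^\beta\big)^{1/\beta}\big\}.$$

To see this, apply Lemma 4.1 to both classes with $\ell=2L$ and each $T\in\{1,\dots,N\}$. Since $e^L\ge G\ge N$, the failure probability is at most $4NGe^{-2L}\le\delta/2$.

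If $M(f)\rho>1$ for one of the four functions in Proposition 4.1, the new right side of (3) exceeds $2r_{\max}$, and there is nothing to prove. Otherwise, for each of them, $T^*=M(f)(N/L)^{1/\beta}$ lies in $[1,N]$. The choice $T=\lceil T^*\rceil\le2T^*$ then gives

$$\Delta(f)\le M(f)\rho+\frac{4M(f)\rho}{2-\beta}\le\frac{5M(f)\rho}{2-\beta},$$

and the rest of the proof is unchanged.
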